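# A One-Time-Pad Proof of Replay-Oracle Insufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner collects its own data, reweighting one observation can change the observations that follow. Rege (2026) proved that the resulting interventional effect is not determined by the replay oracle, which reveals the unperturbed law of the future and the response of the learner on every fixed log. We derive this theorem from one fact: the means of independent random signs multiply. The counterexample is a two-armed bandit whose log omits the action, and its interventional target is exactly $\alpha\epsilon$, the environment index times the perturbation. Its horizon, number of outcomes and polynomial degree are the smallest possible.

## 1 Introduction

Data attribution measures what a trained model owes to one training observation. On a fixed dataset, one can change the weight of that observation and replay training on the same records. A bandit or reinforcement learner is harder to analyze, because the reweighted learner may go on to collect different records. Rege [8] formalized this second counterfactual as a conditional interventional target. The main theorem of that paper, its Theorem 2, says that complete knowledge of replay does not determine the target.

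Two coins show why. The learner tosses one, the environment tosses the other, and the log records whether they agree. In the unperturbed run the learner's coin is fair, so the record is fair whatever the environment does. Now let a reweighting give the learner's coin a bias proportional to $\epsilon$. If the environment's coin has bias $\alpha$, the record acquires a bias proportional to $\alpha\epsilon$. The effect of the reweighting is therefore set by a number that the unperturbed run conceals completely.

This note turns that observation into a proof of the full theorem. The original proof is already elementary, so the gain is modest. We keep its two-round learner and replace its logistic environment by the two coins. Every conclusion can then be read from one monomial, and the environment no longer needs access to the learner's internal state.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 states the theorem, Section 5 draws its consequences for logged data, and Section 6 bounds the size of any counterexample. The proofs are in the appendices.

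## 2 Related work

Influence functions [4] and their analogues along an SGD trajectory [3] measure the effect of an observation when the remaining data stay fixed. Bottou et al. [2] treat counterfactuals for systems that affect what they later observe. The closest work is Rege [8], to which the model, the oracle and the theorem are due. Its Appendix D contains the only earlier proof we know. We borrow from it the learner that first stores the perturbation and then stores the next observation.

Related obstructions occur in performative prediction. Perdomo et al. [7] illustrate that setting with a coin whose bias is affine in the deployed parameter, which is the form our kernel takes. Mendler-Dünner, Ding and Wang [6] show that data from one deterministic predictor need not identify the effect of deploying another, and they stress the value of recording predictions. Bian, Zhou and Cui [1] study off-policy evaluation with hidden actions and obtain identification by using the next state. Our log contains no such additional signal about the action.

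The two-coin device is classical. Masking by a fair bit is Vernam's one-time pad, whose secrecy was proved by Shannon [9], and the multiplication of biases is known in cryptanalysis as the piling-up lemma [5]. Shpitser and Pearl [10] use parity constructions to prove that causal effects are not identified. Our contribution is to apply the device to the replay oracle. None of these results is assumed in the proofs.

### 2.1 A comparison of the two proofs

Write $\sigma$ for the logistic function. Up to scaling, our kernel is the linear part of the kernel in [8]. That part factors into a contribution from the learner and a contribution from the environment, and it suffices on the whole perturbation range.

| | Rege [8] | This note |
|---|---|---|
| Second observation | Bernoulli with parameter $\sigma(\gamma\theta)$ | product of two independent signs |
| Environment responds to | the learner's state | one binary action |
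| Interventional target | $\sigma(\gamma\epsilon)$ | $\alpha\epsilon$ |
| Baseline laws agree because | $\sigma(0)=1/2$ | $\alpha\cdot 0=0$ |
| Replay curves agree by | evaluating them | their definition |
| Targets differ because | $\sigma$ is injective | $\alpha\epsilon\ne\beta\epsilon$ is the hypothesis |
| Influence is found from | the chain rule and $\sigma'(0)=1/4$ | the coefficient of $\epsilon$ |

## 3 Problem Formulation

We recall the definitions from [8] that the theorem needs.

### 3.1 The adaptive model

Fix a horizon $T$, finite observation spaces $\mathcal Z_1,\dots,\mathcal Z_T$, and a number $\rho>0$. A learner consists of a state space $\Theta$, an initial state $\theta_1$, and update maps $U_s:\Theta\times\mathcal Z_s\times[0,1+\rho]\to\Theta$. An environment $\nu$ supplies probability kernels $K_{\nu,s}^\theta$. A run with weights $w_1,\dots,w_T$ proceeds by

$$
Z_s\sim K_{\nu,s}^{\theta_s}(\cdot\mid Z_{1:s-1}),\qquad \theta_{s+1}=U_s(\theta_s,Z_s,w_s),
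$$

and ends with the score $F(\theta_{T+1})$. The model allows $F$ to depend on $\nu$, but our example uses a single $F$. When $\Theta\subseteq\mathbb R^d$, the system is *smooth* if the updates, the kernel masses and $F$ are smooth in their real arguments.

In the baseline run every weight equals $1$, and the log has law $\mathbb P_\nu$. The perturbation of size $\epsilon\in[-1,\rho]$ at round $t$ sets $w_t=1+\epsilon$ and leaves the other weights alone. It acts after $Z_t$ is drawn, so the law of $Z_{1:t}$ is unchanged.

### 3.2 The interventional target and the replay oracle

Fix a prefix $h=z_{1:t}$ with $\mathbb P_\nu(h)>0$. For a continuation $c=z_{t+1:T}$, let $Q_{\nu,t}^\epsilon(c\mid h)$ be its conditional probability in the perturbed run. Let the *replay curve* $\phi_c(\epsilon)$ be the score obtained by feeding the fixed log $(h,c)$ to the update maps with the perturbed weights. The *interventional target* and the *interventional influence* are

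$$
\Psi_{\nu,t}^\epsilon(h)=\sum_c Q_{\nu,t}^\epsilon(c\mid h)\,\phi_c(\epsilon),
\qquad
\mathcal I_{t,\nu}^{\mathrm{int}}(F;h)=\frac{d}{d\epsilon}\Psi_{\nu,t}^\epsilon(h)\Big|_{\epsilon=0}.
$$

The *replay oracle* is the pair

$$
\mathcal R_{\nu,t}(h)=\bigl(Q_{\nu,t}^0(\cdot\mid h),\ (\phi_c)_c\bigr).
$$

A quantity is *identified* by the oracle over a class of environments if, on that class, it is a function of the oracle. Identification by the baseline law is defined in the same way.

## 4 The Insufficiency of the Replay Oracle

The oracle contains the replay curves at every $\epsilon$, but the future law only at $\epsilon=0$. It is therefore enough to hide the environment at that one point.

**Theorem 1 (Replay-oracle insufficiency; Rege [8, Theorem 2]).** *For every $\rho>0$ there are a smooth horizon-2 class $(\nu_\alpha)_{\alpha\in[-1,1]}$, with a common learner and score, and a prefix $z_1^\star$ of positive probability, such that $\mathcal R_{\nu_\alpha,1}(z_1^\star)$ does not depend on $\alpha$, while*

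$$
\Psi_{\nu_\alpha,1}^\epsilon(z_1^\star)=\alpha\epsilon\qquad\text{for all }\epsilon\in[-1,\rho].
$$

*Thus, for $\alpha\ne\beta$, the targets of $\nu_\alpha$ and $\nu_\beta$ differ whenever $\alpha\epsilon\ne\beta\epsilon$, and their influences are the distinct numbers $\alpha$ and $\beta$. Over this class the oracle identifies neither the influence nor the target at any $\epsilon\neq0$.*

In the proof (Appendix A), the second observation is $Z_2=AB$. The learner draws the sign $A$, and the environment independently draws a sign $B$ of mean $\alpha$. At baseline $A$ is fair and encrypts $B$. The perturbation biases the key, and $\alpha$ leaks in proportion to that bias.

The statement in [8] leaves the index set unspecified, and its proof uses $\mathbb R$. To index our class by $\gamma\in\mathbb R$, substitute $\alpha=\gamma/\sqrt{1+\gamma^2}$. This map is smooth and injective, so the oracles still agree and all the inequalities persist. The logistic example also happens to attain every real influence, whereas ours attains a bounded interval. That feature is not part of the theorem.

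## 5 Identification with and without the Logged Action

Since the pad hides $\alpha$ from the entire log, the example also gives the second impossibility result of [8], its Proposition 3.

**Corollary 1 (Baseline logs are insufficient).** *Suppose observations are context–action–reward triples, and either the context law or the reward law may depend on the learner's state in an unknown way. Then the baseline law does not identify the interventional target, even if the updates and the action law are known.*

One can also read $A$ as the choice of an arm in a stochastic bandit, where arm $a\in\{-1,1\}$ pays the reward $aB$. These reward laws do not involve the learner's state, and both arms always have positive probability. The sole obstacle is that the log omits the arm.

**Corollary 2 (Recording the key).** *In the class of Theorem 1, enlarge the second record to $(A,Z_2)$, with the learner still using only $Z_2$. The target is unchanged, and it is identified from the baseline law by*

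$$
\Psi_{\nu_\alpha,1}^\epsilon(z_1^\star)=\epsilon\,\mathbb E_{\mathbb P_{\nu_\alpha}}[AZ_2].
$$

This agrees with the positive result of [8, Section 6] for learners that affect the future only through recorded actions. In our example, one logged bit separates the identifiable case from the non-identifiable one.

## 6 The Size of a Counterexample

One might hope to simplify further by making the baseline future deterministic or by lowering the degree of the target. Neither is possible.

**Proposition 1 (Lower bounds).** *Suppose a family of environments shares a replay oracle at a prefix $h$, all future probabilities and replay curves are differentiable at $\epsilon=0$, and the influence is not constant over the family.*

1. *There are two continuations with positive baseline probability and different baseline scores. In particular, $T\ge2$.*
2. *If the family has a real index $\alpha$ and the target is a polynomial in $(\alpha,\epsilon)$, then that polynomial contains a monomial divisible by $\alpha\epsilon$.*

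Our example has two rounds, two continuations and target $\alpha\epsilon$, so it meets each bound. The logistic example meets the first two, but its target is not a polynomial.

## 7 Conclusion

Replay-oracle insufficiency follows from the identity $\mathbb E[AB]=\mathbb E[A]\,\mathbb E[B]$ for independent signs. When the first factor vanishes, all the environments look alike. When a reweighting makes it nonzero, they all give different outcomes. Replay cannot supply the missing factor, but in this example a record of the learner's action does.

## Appendix A. Proof of Theorem 1

*Proof.* Put $m=1+\rho$. Take $\mathcal Z_1=\{z_1^\star\}$, $\mathcal Z_2=\{-1,1\}$, $\Theta=(-m,m)$, $\theta_1=0$, and

$$
U_1(\theta,z,w)=w-1,\qquad U_2(\theta,z,w)=z,\qquad F(\theta)=m\theta .
$$

In environment $\nu_\alpha$ and state $\theta$, let $Z_2=AB$, where $A,B\in\{-1,1\}$ are independent with means $\theta/m$ and $\alpha$. The kernel mass at $z$ is then $\tfrac12(1+z\alpha\theta/m)$, so every map in the system is a polynomial.

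The perturbed run has $\theta_2=\epsilon$ and $\theta_3=Z_2$. Hence

$$
\Psi_{\nu_\alpha,1}^\epsilon(z_1^\star)=m\,\mathbb E[Z_2]=m\,\mathbb E[A]\,\mathbb E[B]=\alpha\epsilon .
$$

At $\epsilon=0$ this says that $Z_2$ is a fair sign for every $\alpha$. The replay curves depend only on the learner and $F$. So the oracle, and any function of it, is constant in $\alpha$, whereas the target at $\epsilon\ne0$ and its slope $\alpha$ are injective in $\alpha$. ∎

## Appendix B. Proofs for Section 5

*Proof of Corollary 1.* In Appendix A, regard $Z_2$ as the context and take the action and reward spaces to be singletons. The updates and the trivial action law are common to all environments. The baseline law is uniform on $\{z_1^\star\}\times\{-1,1\}$ for every $\alpha$, but the target is $\alpha\epsilon$. For the other case, exchange the roles of context and reward. ∎

*Proof of Corollary 2.* Recording $A$ changes neither the law of $Z_2$ nor the updates, so the target is still $\alpha\epsilon$. Moreover $AZ_2=A^2B=B$, which has mean $\alpha$. ∎

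## Appendix C. Proof of Proposition 1

*Proof.* For part 1, choose environments $\nu,\nu'$ with different influences, and set

$$
d_c(\epsilon)=Q_{\nu,t}^\epsilon(c\mid h)-Q_{\nu',t}^\epsilon(c\mid h).
$$

The oracles agree, so $d_c(0)=0$ and the difference of the targets is $\sum_c d_c(\epsilon)\phi_c(\epsilon)$. The difference of the influences is therefore

$$
\sum_c d_c'(0)\,\phi_c(0)\ne0 .
$$

If $c$ has baseline probability zero, both of its perturbed probabilities attain a minimum at the interior point $0$ of $[-1,\rho]$, so $d_c'(0)=0$. Also $\sum_c d_c'(0)=0$, because both laws have total mass one. The displayed sum would thus vanish if $\phi_c(0)$ were constant on the baseline support. This gives the two continuations. For $t=T$ the only continuation is the empty one, so $T>t\ge1$.

For part 2, a polynomial with no monomial divisible by $\alpha\epsilon$ has the form $f(\alpha)+g(\epsilon)$. The influence would then equal $g'(0)$ for every $\alpha$, contrary to the hypothesis. ∎
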